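\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ASB}{\texttt{DSGD-ASB}}
\allowdisplaybreaks

\begin{document}

\title{Near-Optimal Decentralized Learning on Every Straggler Pattern via Adaptive Staleness Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Decentralized training slows down when some workers compute slowly or lose their links. Many algorithms avoid waiting for such stragglers, but it is not known how fast training can be on a given pattern of stragglers, or whom a worker should wait for. We answer both questions up to logarithmic factors, for smooth nonconvex losses with stochastic gradients and non-i.i.d.\ data. The pattern is arbitrary: links may be directed and time-varying, delays may be unbounded, and workers may change speed or disappear. We show that the optimal training time is determined by one combinatorial quantity, the \emph{effective number of rounds} of the pattern. The lower bound holds for all randomized algorithms, even those that know the pattern in advance. It is matched by \ASB, a leaderless algorithm that knows nothing about the pattern and waits only until the average staleness of its information fits a fixed budget.
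\end{abstract}

\maketitle

\section{Introduction}

In fully decentralized learning, $N$ workers minimize the average of their local losses by exchanging messages with their neighbors \cite{lian17}. Synchronous methods run at the pace of the slowest worker. Asynchronous methods \cite{lian18} do not wait, but they act on stale information, and with non-i.i.d.\ data they can overweight the fast workers.

Xiong, Yan, Wang and Li \cite{xiong} proposed a middle course, \texttt{DSGD-AAU}, in which each worker waits for an adaptively chosen set of neighbors. They asked how this set should be chosen to minimize the training time. Their analysis counts iterations and assumes that the network becomes connected every $B$ iterations. It does not show that their choice is the best one.

Optimal training times are known when only the \emph{average} loss is assumed to be smooth \cite{tr23,tr24,tyurin25}. In that class a single worker can change the whole gradient after every step. The optimal methods therefore hear from every worker in every round, and stragglers cannot be avoided. The assumptions of \cite{lian17,xiong} are different: \emph{each} local loss is smooth, and local gradients differ by a bounded amount. These assumptions make old information useful. This leads to the question: \textit{On a given pattern of stragglers, what is the shortest possible training time, and can one algorithm achieve it on all patterns?}

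We settle this question up to logarithmic factors. Let $L$ be the smoothness constant, $\Delta$ the initial gap and $\varepsilon$ the target gradient norm. Our contributions are as follows.

$\bullet$ We define the effective number of rounds $R(t)$ that a pattern offers up to time $t$. The definition treats slow computation, gradient noise, delays and disconnections in the same way.

$\bullet$ We propose decentralized SGD with an adaptive staleness budget (\ASB). On every pattern, it finishes once $R(t)$ reaches $L\Delta/\varepsilon^2$, up to a factor $\log^2N$ and a start-up term (Theorem~\ref{thm:upper}).

$\bullet$ We prove that, on every pattern, no algorithm can finish before $R(t)$ reaches $L\Delta/\varepsilon^2$, up to one logarithm (Theorem~\ref{thm:lower}). Hence, at any deadline, the gradient norm guaranteed by \ASB{} is within logarithmic factors of the best possible (Corollary~\ref{cor:instance}).

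$\bullet$ We derive explicit optimal times for fixed networks and for rotating stragglers. For fixed networks they can be a factor $N$ smaller than the guarantee of \cite{tr24}. We also show that $\Omega(L\Delta/\varepsilon^2)$ communication rounds are needed even when local gradients differ by only $O(\varepsilon)$. The lower bound of \cite{patel} is a constant in this regime.

\section{Background}\label{sec:background}

\noindent\textbf{Notation.} We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm. The symbols $c,c_0,c_1,\dots$ are universal positive constants, and $c$ may change between occurrences.

The workers want an approximate stationary point of
\[
F(\bw)=\frac1N\sum_{j=1}^N F_j(\bw),\qquad \bw\in\R^d .
\]
Worker $j$ accesses $F_j$ through a stochastic gradient $\bg_j(\bw,\xi)$.

\textbf{Patterns.} Time is $t=0,1,2,\dots$, in units as fine as desired. A \emph{pattern} consists of links and jobs, finitely many of which start at each time.
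\begin{itemize}
\item A \emph{link} $(i,s,j,t)$, with $s<t$, delivers to worker $j$ at time $t$ a message that worker $i$ sends at time $s$.
\item A \emph{job} $(j,s,t)$, with $s<t$, lets worker $j$ choose a point $\bw$ at time $s$ and obtain $\bg_j(\bw,\xi)$ at time $t$. Each job uses a fresh independent sample $\xi$.
\end{itemize}
The pattern is fixed before the run and is otherwise arbitrary. This is a form of the graph oracle model \cite{woodworth}.

Worker $i$ \emph{reaches} worker $j$ in an interval $I=[s,t]$ of integer times if information held by $i$ at time $s$ can be at $j$ at time $t$, by following links and waiting. In particular, every worker reaches itself. A job lies \emph{in} $I$ if it both starts and ends in $I$.

\textbf{Algorithms.} At each time a worker first receives its messages and job results. It then chooses query points and sends messages. It may use any measurable rule, shared randomness and messages of any size. An algorithm \emph{achieves accuracy $\varepsilon$ by time $t$} if, on every instance satisfying the assumptions of Section~\ref{sec:assumptions}, a worker returns by time $t$ a point $\hat\bw$ with $\E\|\nabla F(\hat\bw)\|\le\varepsilon$.

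\section{\ASB}

Suppose that all steps have length $\eta$. A gradient of $F_j$ that is $s$ steps old then biases the average gradient by about $sL\eta/N$ at most. So only the \emph{sum} of the ages needs to be small, and a few workers may be very stale. The noise in a worker's batch, and the bias from omitting a worker altogether, can be charged to the same budget.

Worker $j$ holds an iterate $\bw_j$ with an \emph{index} $k_j$. Each of its jobs is tagged with the index at which the job started. Let $n_j(a)$ be the number of its finished jobs with tag at least $a$. Given a parameter $b\ge0$, the worker selects
\begin{equation}\label{eq:batch}
a_j\in\arg\min\Big\{\frac{b}{n_j(a)}-a:\ 0\le a\le k_j,\ n_j(a)\ge1\Big\}.
\end{equation}
Its \emph{batch} consists of the $n_j=n_j(a_j)$ finished jobs with tag at least $a_j$, and $\bar\bg_j$ is the mean of their results. Its \emph{record} is $(k_j,\bw_j,a_j,n_j,\bar\bg_j)$, together with a time stamp.

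Every worker keeps a table with the newest record it has seen from each worker. Let $k$ be the largest index in the table, and let $D\ge1$ be an integer parameter. The \emph{cost} of worker $j$ is
\begin{equation}\label{eq:cost}
\mathrm{cost}_j=\min\Big\{D,\ (k-a_j)+\frac{b}{n_j}\Big\},
\end{equation}
with $\mathrm{cost}_j=D$ if no batch of $j$ is known. A worker takes a step as soon as the average cost in its table is at most $1/4$. Algorithm~\ref{alg} gives the details. Ties are broken by a fixed rule, and we set $\mathbf 0/\|\mathbf 0\|=\mathbf 0$.

\begin{algorithm}[t]
\caption{\ASB, at worker $i$}\label{alg}
\KwIn{$\eta,D,b,K$, and a shared index $k^*$ drawn uniformly from $\{0,\dots,K-1\}$.}
$(k_i,\bw_i)\leftarrow(0,\mathbf 0)$\;
\For{$t=0,1,\dots$}{
 Merge the received tables, and update the own batch by \eqref{eq:batch}\;
 $k\leftarrow\max_j k_j$, and compute the costs \eqref{eq:cost}\;
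 \uIf{$\sum_{j}\mathrm{cost}_j\le N/4$}{
  $\bar\bw\leftarrow$ mean of the $\bw_j$ with $k_j=k$\;
  $\bg\leftarrow$ mean of the $\bar\bg_j$ with $\mathrm{cost}_j<D$\;
  $(k_i,\bw_i)\leftarrow(k+1,\ \bar\bw-\eta\,\bg/\|\bg\|)$\;}
 \ElseIf{$k_i<k$}{Copy $(k_j,\bw_j)$ from a record with $k_j=k$\;}
 Start all jobs at $\bw_i$, and send the table on all links\;
 If $k_i=k^*$, return $\bw_i$ and keep running\;}
\end{algorithm}

The output $\hat\bw$ is the first point returned. The algorithm has no leader and no timeouts, and it uses no information about the pattern. The next section bounds its running time and shows that no other algorithm is much faster.

\section{Convergence Analysis}

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}[Smoothness]\label{a:smooth}
Every $\nabla F_j$ is $L$-Lipschitz, and $F(\mathbf 0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}[Gradient Noise]\label{a:noise}
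For all $j$ and $\bw$, we have $\E\,\bg_j(\bw,\xi)=\nabla F_j(\bw)$ and $\E\|\bg_j(\bw,\xi)-\nabla F_j(\bw)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Heterogeneity]\label{a:het}
For all $j$ and $\bw$, we have $\|\nabla F_j(\bw)-\nabla F(\bw)\|\le\varsigma$.
\end{assumption}

These are the assumptions that \cite{xiong} makes on the losses. We make no assumption on the network. Throughout,
\[
T:=L\Delta/\varepsilon^2,\qquad \beta:=\sigma^2/\varepsilon^2 .
\]

\subsection{The Effective Number of Rounds}

\begin{definition}\label{def}
Let $m\in[N]$. An interval $I$ is \emph{$m$-blocked} if at least one of the following holds.
\begin{enumerate}
\item[(a)] There are two sets $A,B$ of $m$ workers each, such that no member of $A$ reaches a member of $B$ in $I$.
\item[(b)] Some $m$ workers together have at most $(m/N)^2\beta$ jobs in $I$.
\end{enumerate}
Let $\rho(I)$ be the largest $m/N$ such that $I$ is $m$-blocked, or $0$ if there is no such $m$. For $\theta\in(0,1]$, the \emph{effective number of rounds} is
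\begin{equation}\label{eq:R}
R_\theta(t):=\min\ \sum_{w=1}^{W}\frac1{\rho(I_w)} .
\end{equation}
The minimum is over all partitions of $\{0,\dots,t\}$ into intervals $I_1,\dots,I_W$ with $\rho(I_w)\ge\theta$ for every $w$.
\end{definition}

A single time point contains no job, so it has $\rho=1$. Hence such a partition always exists. In words, a period in which a fraction $\rho$ of the workers straggles is worth at most $1/\rho$ steps, however long it lasts. Fractions below $\theta$ are ignored.

\subsection{Convergence Analysis for \ASB}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:smooth}--\ref{a:het} hold with $\varsigma\ge\varepsilon$. Set
\[
\eta=\frac{\varepsilon}{36L},\quad D=\min\Big\{N,\Big\lceil\frac{36\varsigma}{\varepsilon}\Big\rceil\Big\},\quad b=\frac{1296\beta}{N},\quad K=\lceil72T\rceil ,
\]
and let $\theta=\varepsilon/(3700\varsigma)$. On every pattern, \ASB{} achieves accuracy $\varepsilon$ by any time $t$ such that
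\[
R_\theta(t)\ \ge\ c_1\,(T+D)\log^2(2N).
\]
\end{theorem}

\begin{remark}
The term $D$ pays for filling the tables at the start. It is $O(T)$ whenever $N\le T$ or $\varsigma\le\sqrt{L\Delta}$. We have not optimized the constants.
\end{remark}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Let $T\ge2$, $\varsigma\ge c_2\varepsilon$ and $\theta=c_2\varepsilon/\varsigma$. Fix any pattern and any time $t$ such that
\[
R_\theta(t)\ \le\ \frac{T}{c_2\log T}.
\]
Let $M$ be $N$ plus the number of jobs started by time $t$, and let $d\ge c_2T^4\log(TM)$. Then no algorithm achieves accuracy $\varepsilon$ by time $t$, even if it knows the pattern. If $\sigma=0$, the condition $R_\theta(t)\le T/c_2$ suffices.
\end{theorem}

\begin{remark}
As in \cite{carmon,arjevani}, the hard loss is a chain whose stages can only be discovered in order. The usual way to distribute such a chain gives whole stages to different workers \cite{as15,scaman,lu}, which makes the local gradients very different. In our construction all workers share the chain, but each stage begins on a plateau. Only the stragglers of the matching interval hold the small term that leads off that plateau. The stages have different lengths, so a fraction $\rho$ of the workers can hold such a term and remain $L$-smooth. A gate ensures that few of these terms are nonzero at any one point.
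\end{remark}

The two theorems give a direct comparison at every deadline.

\begin{corollary}\label{cor:instance}
Let $T\ge2$ and $\alpha=c_3\log(2N)\sqrt{\log T}$. Suppose that $\alpha\varepsilon\le\varsigma\le\sqrt{L\Delta}$, and let $d$ be as in Theorem~\ref{thm:lower}. If some algorithm achieves accuracy $\varepsilon$ by time $t$ on a pattern, then \ASB{} with target $\alpha\varepsilon$ achieves accuracy $\alpha\varepsilon$ by time $t$ on that pattern.
\end{corollary}

\begin{remark}[Scope]
The model charges for delay but not for bandwidth, and a table holds up to $2N$ vectors. Optimality refers to the worst losses for the given pattern. The lower bound concerns the non-i.i.d.\ regime $\varsigma\ge c_2\varepsilon$, which contains every fixed $\varsigma>0$ once $\varepsilon$ is small.
\end{remark}

\section{Training Time on Common Patterns}

\textbf{Fixed networks.} Consider a fixed strongly connected digraph with integer delays, whose edges can be used at every time. Worker $j$ runs jobs back to back, each of duration $\tau_j$, where $\tau_1\ge\dots\ge\tau_N$. Let $\delta_m$ be the largest value of $\min_{i\in A,j\in B}\mathrm{dist}(i,j)$ over sets with $|A|=|B|=m$. Define
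\[
\Phi_\theta=\max_{\theta N\le m\le N}\ \frac mN\Big[\delta_m+\tau_m\Big(1+\frac{m\beta}{N^2}\Big)\Big].
\]

In the next three corollaries the dimension is as in Theorem~\ref{thm:lower}.

\begin{corollary}\label{cor:static}
Let $c\varepsilon\le\varsigma\le\sqrt{L\Delta}$. The optimal time $t^*$ satisfies
\[
\frac{T\,\Phi_{c\varepsilon/\varsigma}}{c\log T}\ \le\ t^*+1\ \le\ c\,T\,\Phi_{\varepsilon/(c\varsigma)}\log^2(2N),
\]
and \ASB{} attains the upper bound.
\end{corollary}

Amelie SGD \cite{tr24} is optimal when only $F$ is smooth. Its time bound is of order $T(\delta_1+\tau_1+\beta\sum_j\tau_j/N^2)$, which is never smaller in order than $T\Phi_\theta$. When one very slow or very distant worker dominates, it is larger by a factor of order $N$.

\textbf{Rotating stragglers.} Divide time into periods of length $S$. In each period, $pN$ workers have no links, where $0<p\le1/4$. The other workers form a complete graph with unit delays. The isolated sets of consecutive periods are disjoint. Every worker completes one exact gradient per unit of time, so $\sigma=0$.

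\begin{corollary}\label{cor:rotate}
Let $c\varepsilon\le\varsigma\le\sqrt{L\Delta}$. Up to a factor $c\log^2(2N)$, the optimal time is $T(1+pS)$ if $p\ge c\varepsilon/\varsigma$, and it is $T$ if $p<\varepsilon/(c\varsigma)$.
\end{corollary}

By comparison, waiting for all workers in each of $T$ steps takes time of order $TS$.

\textbf{Local steps.} Suppose that all links have unit delay and start at one of $n$ given times, the communication rounds. The jobs between rounds are arbitrary.

\begin{corollary}\label{cor:local}
Let $N\ge2$, $T\ge c$ and $\varsigma\ge c\varepsilon$. Achieving accuracy $\varepsilon$ requires $n\ge T/c$ rounds, even with exact gradients.
\end{corollary}

Thus Assumption~\ref{a:het} does not allow local steps to save more than a constant fraction of the rounds, unless $\varsigma=O(\varepsilon)$.

\section{Related Work}

Analyses of decentralized SGD usually count iterations, with constants that depend on a spectral gap, a connectivity time or a maximum delay \cite{lian17,lian18,xiong}. Lower bounds in this literature typically construct one hard network for each value of such a parameter \cite{scaman,lu,huang}. Our bounds hold for each pattern separately.

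\textbf{\textit{Time complexity.}} The closest work is that of Tyurin and Richt\'arik. They determined the optimal time for heterogeneous losses with a server \cite{tr23} and on fixed networks \cite{tr24}. Tyurin treated time-varying speeds with instantaneous communication \cite{tyurin25}, and fixed networks with limited bandwidth \cite{tyurin26}. Maranjyan \cite{maranjyan} gives a fully asynchronous method with the time bound of \cite{tr23}. The heterogeneous lower bounds in \cite{tr23,tr24,tyurin25,tyurin26} assume only that $F$ is smooth. Corollary~\ref{cor:static} shows that the answer under Assumptions~\ref{a:smooth}--\ref{a:het} is different. Tyurin \cite{tyurin26b} studies whether further assumptions can close the gap between the heterogeneous and homogeneous settings.

\textbf{\textit{Algorithmic ingredients.}} Tables of stale gradients go back to incremental aggregated gradient methods \cite{blatt}. MIFA \cite{gu} uses such a table at a server, and its guarantees involve the average inactivity of the devices. The term $b/n_j$ in \eqref{eq:cost} adapts the harmonic-mean waiting rule of Malenia SGD \cite{tr23}. Averaging over intersecting quorums comes from approximate agreement \cite{dolev} and was used for learning in \cite{elmhamdi}. The descent inequality for normalized steps is standard \cite{cutkosky}.

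\textbf{\textit{Lower bounds.}} We use the random rotation and the soft projection of Carmon et al.\ \cite{carmon}. The Bernoulli noise and the smooth gate follow Arjevani et al.\ \cite{arjevani}. Under Assumption~\ref{a:het}, Patel et al.\ \cite{patel} proved that zero-respecting algorithms need a number of rounds of order $\min\{\varsigma^2/\varepsilon^2,T\}$. Corollary~\ref{cor:local} raises this to $T$, for all algorithms.

\section{Conclusion}

We determined the optimal time of decentralized nonconvex learning with non-i.i.d.\ data on every straggler pattern, up to logarithmic factors. A single rule attains it: take a step when the average cost of the available information is a small constant. Removing the logarithms and charging for bandwidth remain open.

\appendix

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:upper}}

Indices, batches and costs do not depend on the values of iterates or gradients. Hence the pattern alone determines who steps, when, and with which records. We first show that $K$ steps suffice (Lemma~\ref{lem:descent}). We then bound the time that they take (Lemma~\ref{lem:progress}).

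\begin{lemma}\label{lem:descent}
If index $K$ is ever reached, then $\E\|\nabla F(\hat\bw)\|\le\varepsilon$.
\end{lemma}

\begin{proof}
Let $S_k$ be the collection of all iterates that are ever held with index $k$. Each worker contributes at most one.

\emph{Consensus.} Consider a step from index $k$. At least $3N/4$ workers have cost below $1$, and each of them has $k_j=a_j=k$. So $\bar\bw$ is an average over at least $3N/4$ workers. The uniform distributions on two such sets of workers are at total variation distance at most $1/3$. Therefore
\[
\operatorname{diam}S_{k+1}\le\tfrac13\operatorname{diam}S_k+2\eta ,
\]
and so $\operatorname{diam}S_k\le3\eta$ for all $k$. Every point of the convex hull of $S_{k+1}$ is within $\eta$ of the convex hull of $S_k$. Hence
\begin{equation}\label{eq:dist}
\|\bar\bw-\bw\|\le(k-a+3)\eta\qquad\text{for }\bw\in S_a,\ a\le k.
\end{equation}

\emph{Gradient error.} Let $\cN=\{j:\mathrm{cost}_j<D\}$. The waiting rule gives $N-|\cN|\le N/(4D)$, so $|\cN|\ge3N/4$. We split $\mathbf e=\bg-\nabla F(\bar\bw)$ into three parts.

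The first part comes from stale query points. By \eqref{eq:dist}, its norm is at most
\[
\frac{L\eta}{|\cN|}\sum_{j\in\cN}(k-a_j+3)\le\frac{10}3L\eta .
\]

The second part comes from omitted workers. It equals
\[
-\frac1{|\cN|}\sum_{j\notin\cN}\big(\nabla F_j(\bar\bw)-\nabla F(\bar\bw)\big).
\]
If $D=N$, no worker is omitted. Otherwise $D\ge\varsigma/(L\eta)$, and this part has norm at most $\varsigma/(3D)\le L\eta/3$.

The third part is the sampling noise. Ordered by starting time, the noises of the jobs are martingale differences, and their weights are deterministic. Since $b=\sigma^2/(NL^2\eta^2)$, the second moment of this part is at most
\[
\frac1{|\cN|^2}\sum_{j\in\cN}\frac{\sigma^2}{n_j}
=\frac{NL^2\eta^2}{|\cN|^2}\sum_{j\in\cN}\frac b{n_j}\le\frac49L^2\eta^2 .
\]
Altogether $\E\|\mathbf e\|\le5L\eta$.

\emph{Descent.} We have $\langle\nabla F(\bar\bw),\bg/\|\bg\|\rangle\ge\|\bg\|-\|\mathbf e\|\ge\|\nabla F(\bar\bw)\|-2\|\mathbf e\|$. So the new iterate $\bw^+$ satisfies
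\[
F(\bw^+)\le F(\bar\bw)-\eta\|\nabla F(\bar\bw)\|+2\eta\|\mathbf e\|+\tfrac12L\eta^2 .
\]
Let $f_k=\max_{\bw\in S_k}\E F(\bw)$ and $y_k=\max_{\bw\in S_k}\E\|\nabla F(\bw)\|$. Smoothness and \eqref{eq:dist} give
\[
\E F(\bar\bw)\le f_k+\tfrac92L\eta^2,\qquad \E\|\nabla F(\bar\bw)\|\ge y_k-3L\eta .
\]
Every element of $S_{k+1}$ is such a $\bw^+$ or a copy of one. Hence $f_{k+1}\le f_k-\eta y_k+18L\eta^2$. Summing over $k<K$ yields
\[
\E\|\nabla F(\hat\bw)\|\le\frac1K\sum_{k<K}y_k\le\frac{\Delta}{\eta K}+18L\eta\le\varepsilon .\qedhere
\]
\end{proof}

For $x>0$, let $t(x)$ be the first time at which $R_\theta\ge x$. For $x<x'$ we call $[t(x),t(x')]$ an interval of \emph{span} $x'-x$. To \emph{split} it into equal pieces means to divide $[x,x']$ equally. Consecutive pieces share an endpoint. Since jobs have positive duration, no job lies in two pieces.

\begin{lemma}\label{lem:open}
Let $I$ have span $y$, and let $\theta+1/y\le r\le1$. Let $A$ be a set of $m\ge rN$ workers. Then, in $I$:
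\begin{enumerate}
\item[(i)] fewer than $rN$ workers are not reached from $A$;
\item[(ii)] fewer than $rN$ workers do not reach $A$;
\item[(iii)] the members of $A$ have more than $(m/N)^2\beta$ jobs in total.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $I=[t(x),t(x+y)]$. If one of the claims fails, then $\rho(I)\ge r>\theta$. Append $I$ to an optimal partition of the earlier times. With $R_\theta(-1)=0$, this gives
\[
x+y\le R_\theta(t(x+y))\le R_\theta(t(x)-1)+1/r<x+y,
\]
a contradiction.
\end{proof}

Let $\ell=\lceil\log_2N\rceil+1$. Note that $D\theta\le1/100$, because $D\le37\varsigma/\varepsilon$.

\begin{lemma}\label{lem:hub}
In an interval of span at least $16\ell$, more than $7N/8$ workers are each reached by at least $N/2$ workers.
\end{lemma}

\begin{proof}
Split the interval into $\ell$ equal pieces. Lemma~\ref{lem:open} applies to each of them with $r=1/8$. It suffices to find one worker with the stated property in every set $A$ of at least $N/8$ workers.

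In the last piece, more than $7N/8$ workers reach $A$. Suppose that more than $7N/8$ workers reach a set $A'\subseteq A$ within the last $i$ pieces. Cover $A'$ by two subsets of size $\lceil|A'|/2\rceil$. One of them is reached by at least $N/8$ workers within the last $i$ pieces. By Lemma~\ref{lem:open}(ii), it is reached by more than $7N/8$ workers within the last $i+1$ pieces. After $\ell-1$ such halvings a single worker remains.
\end{proof}

Set $Q=10^5\ell$ and $\Lambda=2Q^2$. For $k\ge-D$, let $x_k=(k+D+1)\Lambda$.

\begin{lemma}\label{lem:progress}
If $t(x_k)$ is finite, then at that time at least $N/2$ workers have index at least $k$.
\end{lemma}

\begin{proof}
The claim is trivial for $k\le0$. Assume that it holds up to some $k\ge0$, and let $u=t(x_k+\Lambda/2)$. By Lemma~\ref{lem:hub}, more than $7N/8$ workers $i$ are reached in $[u,t(x_{k+1})]$ by every member of some set $U_i$ with $|U_i|\ge N/2$. Fix such a worker $i$, and consider its table at time $t(x_{k+1})$. If the table contains an index above $k$, then $i$ ends this time step with an index above $k$. So suppose that it does not. We show that its largest index is $k$ and that the waiting rule holds.

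\emph{Good workers.} Let $H=\lfloor\log_2D\rfloor\le\ell-1$. For each scale $h=0,\dots,H$, put $k(h)=k-2^h+1$. The interval $[t(x_{k(h)}),u]$ has span at least $2^{h-1}\Lambda$. Split it into $Q$ equal pieces. Lemma~\ref{lem:open} applies to each piece with
\[
r_h=\theta+\frac1{2^hQ}.
\]
Rank the workers by their number of jobs in the $Q-2$ middle pieces, giving rank $1$ to a worker with the fewest. Call a worker \emph{good at scale $h$} if it has the following three properties.
\begin{enumerate}
\item In the first piece, it is reached by a worker that has index at least $k(h)$ at the start of that piece.
\item Its rank is at least $r_hN$.
\item In the last piece, it reaches $U_i$.
\end{enumerate}
By the induction hypothesis and Lemma~\ref{lem:open}(i,ii), fewer than $3r_hN$ workers are not good at scale $h$.

Let $j$ be good at scale $h$, with rank $m$. Apply Lemma~\ref{lem:open}(iii) to the $m$ workers of lowest rank, in each middle piece. It shows that $j$ has more than $(Q-2)m\beta/N^2$ jobs in these pieces, and in particular at least one. By property~1, all of these jobs have tags at least $k(h)$. By property~3, the table of $i$ has a record of $j$ made after they finished. Taking $h=0$, we see that the largest index in the table is $k$. By \eqref{eq:batch} and $b=1296\beta/N$,
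\begin{equation}\label{eq:costbound}
\mathrm{cost}_j\le(2^h-1)+\frac{1296\,N}{(Q-2)\,m}.
\end{equation}

\emph{Summing the costs.} For each worker we use \eqref{eq:costbound} at the smallest scale at which it is good. If there is no such scale, we use $\mathrm{cost}_j\le D<2^{H+1}$.

A worker charged at scale $h+1$ is not good at scale $h$. So the first terms of \eqref{eq:costbound}, together with the costs of the workers that are never good, sum to at most
\[
\sum_{h=0}^H2^{h+1}\cdot3r_hN\le6N\Big(2D\theta+\frac\ell Q\Big)\le\frac N8 .
\]
Now consider the second terms. At scale $0$ the ranks are distinct, so these terms sum to at most $1296N\ell/(Q-2)$. At a scale $h\ge1$, at most $3r_{h-1}N\le6r_hN$ workers are charged, and each has $m\ge r_hN$. They contribute at most $7776N/(Q-2)$. The second terms therefore total at most $9072N\ell/(Q-2)\le N/8$.

Hence $\sum_j\mathrm{cost}_j\le N/4$, and worker $i$ steps to index $k+1$.
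\end{proof}

For a suitable $c_1$ we have $x_K\le c_1(T+D)\log^2(2N)$. So index $K$ is reached by time $t$. Indices are created one at a time, so index $k^*$ has also been held by then. Lemma~\ref{lem:descent} completes the proof of Theorem~\ref{thm:upper}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix an optimal partition $I_1,\dots,I_W$ in \eqref{eq:R}, in increasing order of time, and write $R=R_\theta(t)$.

\textbf{Step 1: the stages.} We build a sequence of stages $i=1,\dots,q$. Stage $i$ has a length $r_i\ge1$, a nonempty set of owners $S_i\subseteq[N]$, and a probability $p_i\in(0,1]$. Each interval $I_w$ in turn contributes one block of stages. Let $r=1/\rho(I_w)$. The block begins with one stage for each power of two $1,2,4,\dots$ that is smaller than $r$. These stages have those lengths and are owned by all workers. The block then ends in one of two ways.
\begin{itemize}
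\item If $\rho(I_w)$ is attained in case (a) of Definition~\ref{def}, with sets $A,B$, it ends with two stages of length $r$. The first is owned by $A$ and the second by $B$.
\item Otherwise it ends with $\mu$ \emph{noisy} stages of length $r$, all owned by the set in case (b).
\end{itemize}
The integer $\mu\ge2$ and the probabilities of the noisy stages are chosen below. All other stages have $p_i=1$. With $\bar r=\max_ir_i$, we have
\begin{equation}\label{eq:stages}
r_i\le2r_{i-1},\quad \frac N{|S_i|}\le r_i,\quad \bar r\le\frac1\theta,\quad \sum_ir_i\le(\mu+2)R .
\end{equation}
Put $\omega_{ij}=N/|S_i|$ if $j\in S_i$, and $\omega_{ij}=0$ otherwise. Then $0\le\omega_{ij}\le r_i$, and the average of $\omega_{ij}$ over $j$ is $1$.

\textbf{Step 2: the chain.} Fix four smooth functions on $\R$, each with bounded first and second derivatives.
\begin{itemize}
\item $\psi$ is nondecreasing, equal to $0$ on $(-\infty,4]$ and to $1$ on $[5,\infty)$.
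\item $\gamma$ is nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\frac12,\infty)$.
\item $\chi\ge0$ is supported in $[-3,3]$, and $\chi'\ge1$ on $[-2,2]$.
\item $\phi$ is nondecreasing, equal to $0$ on $[-1,1]$ and constant on $[6,\infty)$. On $(-\infty,-2]\cup[2,5]$ it has slope $1+\max|\chi'|$.
\end{itemize}
Thus $\phi'+\chi'\ge1$ on $(-\infty,5]$. For $z\in\R^q$, write $v_i=z_i/r_i$ and $P_i=\{k<i:r_k\ge r_i/2\}$. By \eqref{eq:stages}, $i-1\in P_i$ for $i\ge2$. Define
\begin{gather*}
G_0(z)=-\sum_{i=1}^qr_i\,\phi(v_i),\qquad Z_i=\sum_{k\in P_i}\big(1-\psi(v_k)\big),\\
G_i(z)=-r_i\,\chi(v_i)\,\gamma(Z_i).
\end{gather*}
Worker $j$ receives $G^{(j)}=G_0+\sum_{i\ge1}\omega_{ij}G_i$. The average of these functions is $G=G_0+\sum_{i\ge1}G_i$.

\begin{lemma}\label{lem:chain}
For all $i\ge1$, $j$ and $z$:
\begin{enumerate}
\item[(i)] $\|\nabla G_i\|\le c$ and $\|\nabla^2G^{(j)}\|\le c$;
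\item[(ii)] $\|\nabla G^{(j)}-\nabla G\|\le c\bar r$ and $\|\nabla G^{(j)}\|\le c(\sqrt q+\bar r)$;
\item[(iii)] $G(0)-\inf G\le c\sum_ir_i$;
\item[(iv)] if $i$ is the first index with $v_i<5$, then $\partial G/\partial z_i\le-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call stage $i$ \emph{active} at $z$ if $|v_i|\le3$ and $Z_i\le1/2$. If it is not active, then $G_i$ vanishes near $z$. Suppose that $i<i'$ are both active. Then $\psi(v_i)=0$, so $i\notin P_{i'}$, which means $r_{i'}>2r_i$. The active lengths therefore grow geometrically. For every $y>0$,
\begin{equation}\label{eq:geo}
\sum_{i\text{ active},\ r_i\le y}r_i\le2y,\qquad \sum_{i\text{ active},\ r_i\le y}r_i^2\le2y^2 .
\end{equation}

Lemma~\ref{lem:aux1} gives $(\psi')^2\le c(1-\psi)$, and so $\|\nabla_vZ_i\|^2\le cZ_i$. The Hessian of $Z_i$ in $v$ is diagonal and bounded. Hence $\chi(v_i)\gamma(Z_i)$ has gradient and Hessian of norm at most $c$ as a function of $v$. It depends only on coordinates $k$ with $r_k\ge r_i/2$. It follows that $\|\nabla G_i\|\le c$ and that, for $y\in\R^q$,
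\[
|y^\top\nabla^2G_i\,y|\le c\,r_i\sum_{k:\,r_k\ge r_i/2}\frac{y_k^2}{r_k^2}.
\]
Multiply by $\omega_{ij}\le r_i$ and sum over the active stages. By \eqref{eq:geo}, the result is at most
\[
c\sum_k\frac{y_k^2}{r_k^2}\sum_{i\text{ active},\ r_i\le2r_k}r_i^2\le8c\|y\|^2 .
\]
The Hessian of $G_0$ is diagonal and bounded. This proves (i).

Part (ii) follows from \eqref{eq:geo}, together with $\omega_{ij}\le r_i$, $|\omega_{ij}-1|\le r_i$ and $\|\nabla G_0\|\le c\sqrt q$. Part (iii) holds because $G(0)\le0$ and both $\phi$ and $\chi$ are bounded above.

In (iv) we have $Z_i=0$. So $G_0+G_i$ has derivative $-\phi'(v_i)-\chi'(v_i)\le-1$ in $z_i$. The terms $G_k$ with $1\le k<i$ do not depend on $z_i$. The terms $G_k$ with $k>i$ are nonincreasing in $z_i$, because $\chi\ge0$ and $\gamma(Z_k)$ is nondecreasing in $z_i$.
\end{proof}

\textbf{Step 3: the losses and the oracle.} Let $\Gamma=c(\sqrt q+\bar r)$ be the bound on $\|\nabla G^{(j)}\|$ from Lemma~\ref{lem:chain}, and let $\varrho=10\bar r(\Gamma+1)$. Let $\pi:\R^d\to\R^d$ be a smooth radial map that is the identity on the ball of radius $\varrho$ and satisfies
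\[
\|\pi\|\le2\varrho,\qquad \|D\pi\|\le1,\qquad \|D^2\pi\|\le c/\varrho .
\]
Such a map is obtained by rescaling one fixed radial profile. Let $U$ be a $d\times q$ matrix with orthonormal columns $\bu_1,\dots,\bu_q$. Set
\[
f_j(\bx)=G^{(j)}\big(U^\top\pi(\bx)\big)+\frac{\|\bx\|^2}{20\bar r},\qquad \tilde G_i(\bx)=G_i\big(U^\top\pi(\bx)\big).
\]
Let $f$ be the average of the $f_j$, and write $v_i(\bx)=\langle\bu_i,\pi(\bx)\rangle/r_i$. By Lemma~\ref{lem:chain} and the chain rule, there is a universal $c_0\ge1$ such that each $\nabla f_j$ is $c_0$-Lipschitz and
\[
\|\nabla\tilde G_i\|\le c_0,\quad \|\nabla f_j-\nabla f\|\le c_0\bar r,\quad f(\mathbf 0)-\inf f\le c_0\sum_ir_i .
\]
Moreover,
\begin{equation}\label{eq:large}
v_q(\bx)<5\quad\Longrightarrow\quad\|\nabla f(\bx)\|\ge1/2 .
\end{equation}
Indeed, if $\|\bx\|\ge\varrho$, then $\|\nabla f(\bx)\|\ge\varrho/(10\bar r)-\Gamma=1$. Otherwise take $i$ from Lemma~\ref{lem:chain}(iv). Then $\langle\nabla f(\bx),\bu_i\rangle\le-1+5r_i/(10\bar r)\le-1/2$.

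Let $\iota(\bx)=1+\max\{i:|v_i(\bx)|\ge1\}$, with $\max\emptyset=0$. For $\xi$ uniform on $[0,1]$ and $\iota=\iota(\bx)$, define
\[
\tilde\bg_j(\bx,\xi)=\nabla f_j(\bx)+\Big(\frac{\mathbf 1[\xi\le p_\iota]}{p_\iota}-1\Big)\,\omega_{\iota j}\nabla\tilde G_\iota(\bx).
\]
The second term is omitted if $\iota>q$. This estimator is unbiased, and its variance is at most $c_0^2r_\iota^2(1/p_\iota-1)$.

Finally we rescale. With $\bx=L\bw/(5c_0\varepsilon)$, let
\[
F_j(\bw)=\frac{25c_0\varepsilon^2}{L}f_j(\bx),\qquad \bg_j(\bw,\xi)=5\varepsilon\,\tilde\bg_j(\bx,\xi).
\]
If $\sigma>0$, take $p_i=\min\{1,25c_0^2r_i^2/\beta\}$ for the noisy stages, and take $\mu=\lceil50ec_0^2+\log_2(4W)\rceil$. If $\sigma=0$, take $p_i=1$ and $\mu=2$.

Each $F_j$ is then $L$-smooth, and Assumption~\ref{a:noise} holds. The heterogeneity is at most $5c_0\varepsilon/\theta$, and the initial gap is at most $25c_0^2\varepsilon^2(\mu+2)R/L$. Since $W\le R\le T$, we have $\mu\le c\log T$. So for large $c_2$, Assumptions~\ref{a:smooth} and~\ref{a:het} hold. Also $\sum_ir_i\le T$, which gives $q\le T$, $\bar r\le T$ and $\varrho\le cT^2$.

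\textbf{Step 4: how far discoveries travel.} We assign a \emph{depth} to every worker at every time, and to every job. Depths are determined by the pattern and the samples $\xi$ alone.

At time $0$ all workers have depth $0$. Suppose that worker $j$ starts a job when it has depth $\lambda$. The job has depth $\lambda+1$ if $\lambda<q$, $j\in S_{\lambda+1}$ and its sample satisfies $\xi\le p_{\lambda+1}$. In this case we say that it \emph{discovers} stage $\lambda+1$. Otherwise the job has depth $\lambda$. A message carries the depth of its sender at the time of sending. The depth of a worker is the largest depth of any message or job result that it has received, or $0$ if there is none.

\begin{lemma}\label{lem:depth}
With probability at least $3/4$, every worker has depth less than $q$ at time $t$.
\end{lemma}

\begin{proof}
Consider a block $w$ with noisy stages of length $r$ and probability $p$. Their owners have $n\le\beta/r^2$ jobs in $I_w$. If $\sigma=0$, then $n=0$. Otherwise $np\le25c_0^2$. The probability that at least $\mu$ of these jobs have $\xi\le p$ is then at most
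\[
(enp/\mu)^\mu\le2^{-\mu}\le1/(4W).
\]
So with probability at least $3/4$, this happens for no block. Assume that this is the case.

Let $e_w$ be the last stage of block $w$. We show by induction on $w$ that all workers have depth less than $e_w$ until the end of $I_w$. Suppose that a worker has depth at least $e_w$ at some time in $I_w$. Tracing this depth backward gives a sequence of jobs that discover the stages of block $w$ in order. The result of each job travels, along links and by waiting, to the start of the next. The first of these jobs starts at depth $e_{w-1}$, where $e_0=0$. By the induction hypothesis, or trivially if $w=1$, it does not start before $I_w$. So the whole sequence lies in $I_w$.

In case (a), the last two jobs show that a member of $A$ reaches a member of $B$ in $I_w$. In case (b), the owners of the noisy stages have $\mu$ jobs in $I_w$ with $\xi\le p$. Both are contradictions.
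\end{proof}

\textbf{Step 5: depth limits every algorithm.} Let $\tilde\bg_j^{[\lambda]}$ be the oracle built from the first $\lambda$ stages only, with the same $\pi$ and $\bar r$. It depends on $U$ only through $\bu_1,\dots,\bu_\lambda$. Call a point $\bx$ chosen by a worker of depth $\lambda$ \emph{tame} if $|v_i(\bx)|<1$ for all $i>\lambda$.

\begin{lemma}\label{lem:tame}
If a job of worker $j$ queries a tame point $\bx$ and has depth $\lambda'$, then its result is $\tilde\bg_j^{[\lambda']}(\bx,\xi)$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the depth of the worker when the job starts. Then $\iota(\bx)\le\lambda+1$, and the terms $\phi(v_i)$ with $i>\lambda$ vanish near $\bx$. For $i>\lambda+1$ we have $\psi(v_{i-1})=0$ and $i-1\in P_i$, so stage $i$ is not active. This proves the claim if $\lambda'=\lambda+1$ or $\lambda=q$.

Now let $\lambda'=\lambda<q$. We must check that $\tilde G_{\lambda+1}$ contributes nothing. This is clear if $j\notin S_{\lambda+1}$. Otherwise $\xi>p_{\lambda+1}$. If $\iota(\bx)=\lambda+1$, the noise term cancels the contribution exactly. If $\iota(\bx)\le\lambda$, then $|v_\lambda|<1$, and stage $\lambda+1$ is not active.
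\end{proof}

Fix any algorithm. We may assume that each worker names one point at time $t$, and that $\hat\bw$ is one of these points. Draw $U$ uniformly at random. In the \emph{ideal run}, every job of depth $\lambda'$ is answered by $\tilde\bg_j^{[\lambda']}$, after the rescaling above.

Condition on all samples and on the randomness of the algorithm. This fixes all depths. By induction on time, a point chosen at depth $\lambda$ in the ideal run is a function of $\bu_1,\dots,\bu_\lambda$. Given these vectors, each $\bu_i$ with $i>\lambda$ is uniform on the unit sphere of their orthogonal complement. At most $M$ points are chosen by time $t$, and $\|\pi(\bx)\|\le2\varrho$. By Lemma~\ref{lem:aux2}, the probability that one of them is not tame is at most
\[
2Mq\exp\Big(-\frac{d-q}{8\varrho^2}\Big)\le\frac14 ,
\]
where we used $\varrho\le cT^2$ and the assumption on $d$.

If all these points are tame, then Lemma~\ref{lem:tame} and induction on time show that the real run equals the ideal run. Combine this with Lemma~\ref{lem:depth}. With probability at least $1/2$, all $N$ named points have $|v_q|<1$. By \eqref{eq:large}, they then all have $\|\nabla F\|\ge5\varepsilon/2$. Averaging over $U$, some fixed $U$ gives $\E\|\nabla F(\hat\bw)\|\ge5\varepsilon/4>\varepsilon$. This proves Theorem~\ref{thm:lower}.\qed

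\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:instance}]
Theorem~\ref{thm:lower} gives $R_\theta(t)>T/(c_2\log T)$ for $\theta=c_2\varepsilon/\varsigma$. Let primes denote the quantities of Theorem~\ref{thm:upper} for the target $\alpha\varepsilon$. Then $\beta'\le\beta$, and $\theta'\ge\theta$ for large $c_3$. Decreasing $\beta$ cannot increase $\rho(I)$, and increasing $\theta$ only removes partitions. So $R'_{\theta'}(t)\ge R_\theta(t)$.

We have $T'=T/\alpha^2\ge1$ and $D'\le37\sqrt{T'}\le37T'$. For large $c_3$ it follows that
\[
c_1(T'+D')\log^2(2N)\le\frac{38c_1T}{c_3^2\log T}\le R'_{\theta'}(t).
\]
Theorem~\ref{thm:upper} now applies.
\end{proof}

Below, $|I|$ is the number of time points in $I$. If $\varsigma\le\sqrt{L\Delta}$, then $D\le37\sqrt T$ in Theorem~\ref{thm:upper}, and $1/\theta\le\sqrt T$ in Theorem~\ref{thm:lower}. The condition $c\varepsilon\le\varsigma\le\sqrt{L\Delta}$ also makes $T$ as large as needed.

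\begin{proof}[Proof of Corollary~\ref{cor:static}]
By the two theorems, it suffices to show that
\begin{equation}\label{eq:static}
\frac{t+1}{8\Phi_{\theta/2}}\le R_\theta(t)\le\frac{3(t+1)}{\Phi_\theta}+\frac1\theta .
\end{equation}
An interval is $m$-blocked by (a) if and only if $|I|\le\delta_m$. It is $m$-blocked by (b), using the $m$ slowest workers, if $|I|\le\tau_m$ or $|I|-1\le\tau_mm\beta/N^2$. Take the $m$ that attains $\Phi_\theta$, and tile $\{0,\dots,t\}$ with the longest of these three kinds of interval. This gives the upper bound.

Conversely, let $I$ be $m$-blocked by (b), and put $m'=\lceil m/2\rceil$. At least $m/2$ workers of the blocking set have $\tau_j\le\tau_{m'}$. Each of them has at least $(|I|-1)/\tau_{m'}-2$ jobs in $I$. Hence $|I|\le\tau_{m'}(3+4m'\beta/N^2)$. So in both cases, $\rho(I)\ge\theta$ implies $\rho(I)|I|\le8\Phi_{\theta/2}$. Summing $1/\rho(I)$ over a partition gives the lower bound.
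\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rotate}]
Let $|I|\ge2$. Every worker has a job in $I$, so case (b) does not apply. Any two sets of more than $pN$ workers both contain workers that have links during the first time unit of $I$. Hence $\rho(I)\le p$.

If $|I|>4S$, then $I$ contains three full periods. Every worker has links in one of the first two, and so reaches at least $3N/4$ workers. It reaches the remaining workers in the following period. Hence $\rho(I)=0$.

Consequently $R_\theta(t)=t+1$ if $\theta>p$. If $\theta\le p$, we use that each period is $pN$-blocked and obtain
\[
\frac{t+1}{\max\{1,4pS\}}\le R_\theta(t)\le\min\Big\{t+1,\ \frac{t+1}{pS}+\frac1p\Big\}.
\]
Now apply the two theorems with $\sigma=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Partition time into at most $n+1$ intervals, none of which contains both ends of a link. Each of them is $\lfloor N/2\rfloor$-blocked. So $R_\theta(t)\le3(n+1)$ for all $t$ and all $\theta\le1/3$. Apply Theorem~\ref{thm:lower} with $\sigma=0$.
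\end{proof}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:aux1}
If $y:\R\to[0,\infty)$ is twice differentiable and $|y''|\le C$ for some $C>0$, then $(y')^2\le2Cy$.
\end{lemma}
\begin{proof}
Taylor's theorem gives $0\le y(s-y'(s)/C)\le y(s)-y'(s)^2/(2C)$.
\end{proof}

\begin{lemma}[{Lemma 2.2 in \cite{ball}}]\label{lem:aux2}
Let $\bu$ be uniform on the unit sphere of an $n$-dimensional subspace of $\R^d$, and let $\bx\ne\mathbf 0$ be fixed. Then
\[
\Pr\big[|\langle\bu,\bx\rangle|\ge1\big]\le2\exp\big(-n/(2\|\bx\|^2)\big).
\]
\end{lemma}

\end{document}
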